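# GRADIENT DESCENT APPROXIMATES THE DOMINATION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract**

The domination number $\gamma$ of a graph on $n$ vertices is the minimum of a nonconvex multilinear polynomial over the $n$-dimensional cube. For graphs with maximum degree $\Delta$ and no isolated vertices, we prove that multiplicative gradient flow on this polynomial, started at any point $(x,\ldots,x)$ with $x<1$, has limit value at most $(\ln(\Delta+1)+\frac32)\gamma$. Started at the origin, it also has ratio $(1+o(1))\alpha$ on graphs of arboricity $\alpha$. Both leading terms are optimal for polynomial time algorithms unless P = NP. For Euclidean gradient flow from the origin, the best coefficient of the logarithm is exactly $17/8$. In contrast, every differentiable exact formulation by local terms has, on some graphs, stationary points of value at least $\frac{\Delta}{2}\gamma$.

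**Keywords:** graph, domination, multilinear polynomial, gradient descent.

**2020 Mathematics Subject Classification:** 05C69, 90C26, 68W25.

## 1. Introduction and Results

Throughout, $G$ is a finite simple graph without isolated vertices on $V=\{1,\ldots,n\}$, with minimum degree $\delta$, maximum degree $\Delta$, closed neighbourhoods $N[i]$, and domination number $\gamma$. The fractional domination number $\gamma^*$ is the least sum of weights $w_i\ge0$ such that every closed neighbourhood has weight at least $1$. Put $\ell=\ln(n/\gamma^*)$. Then $\gamma^*\le\gamma$ and $0\le\ell\le\ln(\Delta+1)$.

Harant, Pruchnewski and Voigt [13] showed that $\gamma$ is the minimum over $[0,1]^n$ of

$$h(x)=\sum_{i\in V}x_i+\sum_{u\in V}\ \prod_{j\in N[u]}(1-x_j).$$

Göring and Harant [11] subtracted terms involving second neighbourhoods and obtained polynomials $g_G\le f_G\le h$. These still have minimum $\gamma$ if $G$ lies in the class $\Gamma$ of graphs whose components all have domination number at least $2$. Further random procedures of this kind appear in [2]. Any point $x$ can be rounded efficiently to a dominating set with at most $h(x)$ vertices, and with at most $g_G(x)$ vertices if $G\in\Gamma$. The proposal in [11] is therefore to minimize approximately by a continuous method and then to round.

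This leaves open whether descent can be relied on to find a good point. The objective is nonconvex and has very poor local minima, and we know of no approximation guarantee for gradient methods on it. We show that they succeed nevertheless. Consider the *multiplicative* and the *Euclidean* gradient flow,

$$\text{(M)}\quad x_i'=-(1-x_i)\frac{\partial h}{\partial x_i},\qquad\qquad \text{(E)}\quad x_i'=-\frac{\partial h}{\partial x_i}.$$

In both, a velocity that would take a coordinate out of $[0,1]$ is replaced by $0$. The fields are Lipschitz, so each starting point determines a unique Lipschitz trajectory satisfying the equations for almost all $t\ge0$ (see [8]). Along it $h$ decreases to a limit $h_\infty$. Since $g_G\le h$, our upper bounds also apply to the value of $g_G$ on these trajectories.

For a starting point $x(0)\in[0,1)^n$ let

$$\xi=\max_i x_i(0),\qquad r=\frac{\max_i(1-x_i(0))}{\min_i(1-x_i(0))}.$$

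**Theorem 1.** *For the flow* (M) *and every $x(0)\in[0,1)^n$,*

$$h_\infty\le\Big(r\ell+1+\frac{r\xi}{e}\Big)\gamma^*.$$

*In particular, $h_\infty\le(\ln(\Delta+1)+1)\gamma$ from the origin, and $h_\infty\le(\ln(\Delta+1)+\frac32)\gamma$ from every point $(x,\ldots,x)$ with $0\le x<1$.*

Every start in $[0,\frac12]^n$ has $r\le2$ and thus gives a logarithmic ratio. Since $\gamma^*\le n/(\delta+1)$, the flow from the origin also attains the classical bound $\frac{1+\ln(\delta+1)}{\delta+1}n$. The same flow adapts to sparse graphs without any tuning.

**Theorem 2.** *If $G$ has arboricity $\alpha$, then the flow* (M) *from the origin satisfies*

$$h_\infty\le\big(\alpha+4\sqrt{\alpha\ln(2\alpha)}+4\big)\gamma^*.$$

It is NP-hard to approximate $\gamma$ within $\ln\Delta-C\ln\ln\Delta$, for an absolute constant $C$ and large $\Delta$ [6], or within $\alpha-1-\varepsilon$, for $\alpha\ge3$ and $\varepsilon>0$ [4]. So the leading terms in Theorems 1 and 2 are optimal. They match, and do not improve, those of the greedy algorithm [17] and of the $(\alpha+1)$-approximation in [18]. The new point is that one descent method on the exact formulation attains both.

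The Euclidean flow is worse by a constant factor, which we determine for the start at the origin.

**Theorem 3.** *For the flow* (E) *and every $x(0)\in[0,1)^n$,*

$$h_\infty\le\Big(\Big(2r^2+\frac18+\ln\frac1{1-\xi}\Big)\ell+1+\frac{4r\xi}{e}\Big)\gamma^*.$$

*From the origin this reads $h_\infty\le(\frac{17}{8}\ell+1)\gamma^*$. For every $\varepsilon>0$ there are arbitrarily large graphs on which the flow* (E) *from the origin has $h_\infty\ge(\frac{17}8-\varepsilon)\gamma\ln n$.*

Both flows can be discretized with a number of steps that depends only on $\Delta$ and the accuracy. We count real arithmetic operations and exponentials at unit cost.

**Theorem 4.** *Let $x(0)\in[0,\frac12]^n$ and $0<\varepsilon\le\frac12$. Let $\beta$ be the general upper bound of Theorem 1 for* (M)*, or of Theorem 3 for* (E)*. Then at most $\varepsilon^{-1}(\Delta+1)^4\ln(2/\varepsilon)$ gradient steps of cost $O(\Delta n)$ each, followed by rounding, give a dominating set with at most $(1+23\varepsilon)\beta$ vertices.*

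One might hope instead to remove the poor local minima by adding further correction terms. This is impossible. A *local formulation* assigns to each graph a function $F_G(x)=\sum_{i\in V}F_i(x)$ on the cube. Here $F_i(x)$ depends only on the isomorphism type of the ball of some fixed radius around $i$, rooted at $i$ and labelled by $x$. The formulation is *exact* if, for every $G\in\Gamma$, the minimum of $F_G$ is $\gamma$ and is attained at the characteristic vector $1_D$ of each minimum dominating set $D$. Examples are $h$, $f_G$ and $g_G$.

**Theorem 5.** *For every exact local formulation and all integers $\Delta\ge4$ and $R\ge1$, there is a graph $G\in\Gamma$ of maximum degree $\Delta$ with a dominating set $D$ such that*

$$F_G(1_D)=|D|\ge\frac\Delta2\,\gamma,$$

*and no change of at most $R$ coordinates of $1_D$ decreases $F_G$. For $h$, $f_G$ and $g_G$, the point $1_D$ is a strict local minimizer.*

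Exactness is essential here, as an arbitrarily small error suffices to remove all such points. Call $x\in[0,1)^n$ *stationary* for $F$ if $\partial F/\partial x_i\ge0$ for all $i$, with equality whenever $x_i>0$.

**Theorem 6.** *Let $0<\varepsilon\le\frac13$ and $a=\varepsilon/\ln\big(1+\ln\frac{\Delta+1}{\varepsilon}\big)$. On $[0,1)^n$ define*

$$F(x)=\sum_{i\in V}x_i\Big(1+\ln\frac1{1-x_i}\Big)^a+\sum_{u\in V}\ \prod_{j\in N[u]}(1-x_j).$$

*Then $\gamma\le\inf F\le(1+3\varepsilon)\gamma$, and every stationary point satisfies $h(x)\le F(x)\le\frac2a(\ell+1)\gamma^*$. For fixed $\varepsilon$ this ratio is $O(\ln\Delta\,\ln\ln\Delta)$.*

Several earlier works are close in spirit. Gupta, Lee and Li [12] obtained the greedy ratio for set cover by discrete local search on a modified potential. Young [19] derived the greedy algorithm from conditional expectations, and gradient methods for the linear relaxation are analysed in [3]. In monotone submodular maximization, local optima of the multilinear extension are already good approximations [5]. Theorem 5 rules out an explanation of that kind here. Objectives built like $h$ serve as loss functions in unsupervised learning [15].

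The flow (M) is the exponentiated gradient method [16] in the variables $1-x_i$, and the factor $1-x_i$ also occurs in the measured continuous greedy algorithm [10]. For the start at the origin, our proof of Theorem 1 adapts two known ideas: exponential time weights for semiconvex gradient flows [1], and the convexity gained by substituting $x_i=1-e^{-y_i}$ [7]. Other starting points are handled by a moving threshold. The use of an orientation in Theorem 2 follows [4]. Graphs of large girth are a standard obstacle to local search, see [14].

## 2. Proofs

**Proof of Theorem 1.** We treat (M) and (E) together, and so prove the upper bound of Theorem 3 as well. Write

$$z_i=1-x_i,\qquad q_u=\prod_{j\in N[u]}z_j,\qquad Q=\sum_{u\in V}q_u,$$

$$m_i=\sum_{u\in N[i]}\ \prod_{j\in N[u]\setminus\{i\}}z_j,\qquad s_i=z_im_i=\sum_{u\in N[i]}q_u.$$

Then $h=\sum_ix_i+Q$ and $\partial h/\partial x_i=1-m_i$. Weights $w_i$ attaining $\gamma^*$ satisfy

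$$Q\le\sum_{i\in V}w_is_i.\tag{1}$$

Omitting the index $i$, we have for almost all $t$

$$z'\le z-s\ \ \text{under (M)},\qquad zz'\le z-s\ \ \text{under (E)},\tag{2}$$

with equality if $z<1$ or $m\ge1$. Under (E), both sides vanish when $z=0$.

Define a threshold $\varphi(t)$, the time $t_0$ at which it reaches $1$, a weight $\omega(t)$, and constants $B,C$ as follows.

| | (M) | (E) |
|---|---|---|
| $\varphi(t)$ | $\min\{1,(1-\xi)e^t\}$ | $\min\{1,1-\xi+t\}$ |
| $t_0$ | $-\ln(1-\xi)$ | $\xi$ |
| $\omega(t)$ for $t\le t_0$ | $1/\varphi$ | $4/\varphi^2$ |
| $\omega(t)$ for $t\ge t_0$ | $e^{t_0-t}$ | $4e^{4(t_0-t)}$ |
| $B$ | $r$ | $2r^2+\frac18-\ln(1-\xi)$ |
| $C$ | $1$ | $4$ |

In both cases $\omega$ is continuous, $\int_{t_0}^\infty\omega\,dt=1$, and $\int_0^{t_0}\omega\varphi^2dt=C\xi$. Put

$$\rho_i=\max\{0,\ln(\varphi/z_i)\}.$$

Under (M), $z_i$ stays positive. If $z_i=0$ under (E), products of $\rho_i$ with a multiple of $z_i$ are read as $0$.

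The first lemma concerns a single coordinate and does not involve the graph.

**Lemma 7.** *Let a coordinate $x=1-z$ with $1-\xi\le z(0)\le r(1-\xi)$ follow* (M) *or* (E)*, with $\partial h/\partial x_i$ replaced by $1-m(t)$ for any bounded measurable $m\ge0$. Put $s=zm$. Then $z\le r\varphi$ on $[0,t_0]$, and*

$$\int_0^\infty\omega s\,dt\le B,\qquad\int_{t_0}^\infty\omega x\,dt\le\int_0^\infty\omega s\rho\,dt.\tag{3}$$

**Proof.** The first assertion follows from $z'\le z$ under (M) and from $z'\le1$ under (E). Relation (2) remains valid.

Consider (M). By (2), $\omega s\le-(\omega z)'$, so the first integral in (3) is at most $\omega(0)z(0)\le r$. Let $P=\varphi-z-z\rho$ for $z\le\varphi$, and $P=0$ otherwise. This is a continuously differentiable function of $z$ and $\varphi$. Where $z<\varphi$, equality holds in (2), and

$$P'=\rho(s-z)+\frac{\varphi'}{\varphi}(\varphi-z).$$

Hence $(\omega P)'=\omega s\rho$ for $t<t_0$, and $(\omega P)'=\omega(s\rho-x)$ for $t>t_0$. Both identities are trivial where $z\ge\varphi$. Since $\omega P$ vanishes at $t=0$ and tends to $0$ at infinity, integration gives the second part of (3).

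Now consider (E). By (2),

$$\omega s\le-\tfrac12(\omega z^2)'+\omega z+\tfrac12\omega'z^2.$$

The first term on the right has integral $\frac12\omega(0)z(0)^2\le2r^2$. For $t<t_0$ the other two sum to $\omega(z-z^2/\varphi)\le1/\varphi$, which contributes at most $-\ln(1-\xi)$. For $t>t_0$ they sum to $\omega(z-2z^2)\le\omega/8$, which contributes at most $\frac18$. This proves the first part of (3).

Let $P=\frac14(\varphi^2-z^2)-\frac12z^2\rho$ for $z\le\varphi$, and $P=0$ otherwise. Again $P$ is continuously differentiable, and only $z<\varphi$ needs attention. There

$$P'=\rho(s-z)+\frac{\varphi'}{2\varphi}(\varphi^2-z^2).$$

For $t<t_0$ this gives

$$(\omega P)'/\omega=s\rho-z\rho(1-z/\varphi)\le s\rho.$$

For $t>t_0$ it gives

$$(\omega P)'/\omega=s\rho-x-z\big(1-z+(1-2z)\rho\big)\le s\rho-x.$$

The last inequality is clear for $z\le\frac12$ and follows from $\rho\le(1-z)/z$ for $z>\frac12$. Integrating as before completes the proof. $\square$

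**Lemma 8.** *If $z_i\le r\varphi$ on $[0,t_0]$ for all $i$, then*

$$\sum_is_i\rho_i\le\ell Q+\frac{r\varphi^2}{e}\gamma^*\quad(t<t_0),\qquad Q+\sum_is_i\rho_i\le\ell Q+\gamma^*\quad(t\ge t_0).$$

**Proof.** With $R_u=\sum_{i\in N[u]}\rho_i$ we have $\sum_is_i\rho_i=\sum_uq_uR_u$, where vertices with $q_u=0$ are omitted. For the other vertices,

$$q_u=a_ue^{-R_u},\qquad a_u=\prod_{i\in N[u]}\max\{z_i,\varphi\}.$$

For $t\ge t_0$ we have $a_u=1$, and $(y+1)e^{-y}\le1$ gives

$$q_u(R_u+1-\ell)\le e^{-\ell}=\gamma^*/n.$$

Let $t<t_0$. If $R_u>0$, one factor of $a_u$ equals $\varphi$. There is a second factor because $u$ is not isolated, so $a_u\le r\varphi^2$. Now $ye^{-y}\le1/e$ gives

$$q_u(R_u-\ell)\le\frac{r\varphi^2}{e}\cdot\frac{\gamma^*}{n},$$

and this also holds if $R_u=0$. Summing over $u$ proves both inequalities. $\square$

By (1) and (3), $\int_0^\infty\omega Q\,dt\le B\gamma^*$. Sum the second part of (3) over all coordinates and apply Lemma 8. We obtain

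$$\int_{t_0}^\infty\omega h\,dt\le\ell\int_0^\infty\omega Q\,dt+\Big(1+\frac{Cr\xi}e\Big)\gamma^*\le\Big(B\ell+1+\frac{Cr\xi}e\Big)\gamma^*.\tag{4}$$

The left side is an average of values of $h$ on the trajectory, so it is at least $h_\infty$. $\blacksquare$

**Remark.** The argument extends to weighted set cover. Let the sets $S_i$ have sizes at most $k$ and costs $c_i>0$. Let $\Lambda$ be the optimal fractional cost and $\kappa_u$ the least cost of a set containing $u$. Put $q_u=\prod_{i:u\in S_i}z_i$ and $H=\sum_ic_ix_i+\sum_u\kappa_uq_u$, and run (M) from the origin with $c_i^{-1}\partial H/\partial x_i$ in place of $\partial h/\partial x_i$.

Lemma 7 applies with $s_i=c_i^{-1}\sum_{u\in S_i}\kappa_uq_u$. Using $q(1-\ln q)\le q\ln k+1/k$ and $\sum_u\kappa_u\le k\Lambda$, we get

$$\lim H\le\int_0^\infty e^{-t}\sum_u\kappa_uq_u(1-\ln q_u)\,dt\le(1+\ln k)\Lambda.$$

**Proof of Theorem 2.** Orient $G$ with all outdegrees at most $\alpha$. Put

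$$\theta=\tfrac13\sqrt{\ln(2\alpha)/\alpha}\le\tfrac13,\qquad\pi(x)=\min\{1,x/\theta\},\qquad\Pi(x)=\int_0^x\pi(y)\,dy.$$

Write $\pi_i=\pi(x_i)$, $\Pi_i=\Pi(x_i)$, and $\langle Y\rangle=\int_0^\infty e^{-t}Y\,dt$. By (1) and (3), $\langle Q\rangle\le\gamma^*$. Since $\pi(0)=0$, the equality case of (2) gives $\Pi_i'=\pi_i(s_i-z_i)$. Integration by parts yields

$$\Big\langle\sum_i(\Pi_i+z_i\pi_i)\Big\rangle=\Big\langle\sum_uq_u\sum_{i\in N[u]}\pi_i\Big\rangle.\tag{5}$$

The vertex $u$ and its out-neighbours contribute at most $\alpha+1$ to the inner sum. Let $S_u$ be the contribution of its in-neighbours, and suppose that $S_u>1+\ln(2\alpha)/\theta$. As $z_j\le e^{-\theta\pi_j}$ for all $j$, every in-neighbour $i$ of $u$ satisfies

$$q_u\le z_ie^{-\theta(S_u-1)}\le\frac{z_i}{2\alpha}.$$

Each $i$ is an in-neighbour of at most $\alpha$ vertices. So the sum of $q_uS_u$ over all such $u$ is at most $\frac12\sum_iz_i\pi_i$, and (5) gives

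$$\Big\langle\sum_i\big(\Pi_i+\tfrac12z_i\pi_i\big)\Big\rangle\le\Big(\alpha+2+\frac{\ln(2\alpha)}\theta\Big)\gamma^*.$$

Moreover, $\Pi_i+\frac12z_i\pi_i\ge(1-\theta/2)x_i$. For $x_i\ge\theta$ this follows from $\Pi_i=x_i-\theta/2$, and for $x_i<\theta$ from $z_i\ge2\theta$. Using $1/(1-\theta/2)\le1+3\theta/5\le6/5$, we conclude that

$$h_\infty\le\langle h\rangle\le\Big(1+\frac{\alpha+2+\ln(2\alpha)/\theta}{1-\theta/2}\Big)\gamma^*\le\big(\alpha+4\sqrt{\alpha\ln(2\alpha)}+4\big)\gamma^*.\qquad\blacksquare$$

**Proof of Theorem 3.** The upper bound is (4). For the lower bound we construct a graph with a small set $A$ of useful vertices and a large set $Z$ of wasteful ones. The flow will carry $Z$ almost to $1$, while $A$ never reaches $\frac34$.

*Parameters.* Fix $0<\varepsilon<\frac18$ and put $\Psi(x)=x-x^2/2$. For a positive integer $J$ let $k=J+1$, $\eta=1/k$, and

$$\lambda_j=-\ln(1-j\eta),\qquad I_j=\Psi(j\eta)-\Psi((j-1)\eta)\qquad(1\le j\le J).$$

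As $J\to\infty$, we have $\eta\lambda_J\to0$ and $\sum_j\lambda_jI_j\to-\int_0^1z\ln z\,dz=\frac14$. Fix $J$ such that

$$\eta\le\varepsilon,\qquad4\eta\lambda_J\le\frac\varepsilon{10},\qquad\Big(\frac{15}8-\varepsilon\Big)\sum_j\lambda_jI_j\le\frac{15}{32}-\frac\varepsilon5.\tag{6}$$

Let $L$ be a large integer. Asymptotic notation refers to $L\to\infty$. Put

$$N=\lfloor(\tfrac{15}8-\varepsilon)kL\rfloor,\qquad M=\lceil e^L\rceil,\qquad W=L^{J+2},\qquad\sigma=2L/W,$$

$$K_0=0,\qquad c_0=\lfloor(\tfrac14-\varepsilon)k\rfloor,\qquad K_j=\lfloor L/\lambda_j\rfloor,\qquad c_j=L^{J+1-j}\quad(1\le j\le J).$$

Then $N\ge K_1\ge\cdots\ge K_J\ge1$, and $c_j\sigma=o(1)$ for all $j$.

*The graph.* Write $[p]=\{1,\ldots,p\}$. Take disjoint vertex classes $A=[k]$ and $Z=\mathbb Z_N$, and for $0\le j\le J$ the classes

$$H_j=[c_j]\times[W],\qquad U_j=A\times\mathbb Z_N\times[c_j]\times[M].$$

Join $(v,i,l,\mu)\in U_j$ to $v\in A$, to $i+1,\ldots,i+K_j\in Z$, and to the $W$ vertices of $H_j$ with first coordinate $l$. Add a hub adjacent to all of $A$, $Z$ and the $H_j$. If the graph now has $n_0$ vertices, attach $n_0W$ leaves to the hub.

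The hub and $A$ dominate the graph, so $\gamma\le k+1$. Also $\ln n=L+o(L)$. The automorphism group is transitive on each class and on the leaves. By uniqueness, the trajectory from the origin is constant on each of these sets. Let $a,b,p_j$ be its values on $A,Z,H_j$, and put $Q_j=\sum_{u\in U_j}q_u$.

*The initial phase.* Every coordinate other than that of the hub has speed at most $n_0$. While the leaves are below $\frac14$, the hub rises with speed at least $n_0W/2$ until it reaches $1$. This happens at a time $T_0\le2/(n_0W)$, when all other coordinates are at most $2/W\le\sigma$.

As long as the hub is at $1$, the leaves and the vertices of the $U_j$ have $m_i\le1$, so their coordinates do not increase. Consequently the hub stays at $1$. From now on $t\ge T_0$, so $Q=\sum_jQ_j$, and (2) becomes

$$Q\le k(1-a)(1+a'),\quad\ \sum_jK_jQ_j\le N(1-b)(1+b'),\quad\ Q_j\le c_j(1-p_j)(1+p_j').\tag{7}$$

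A vertex of $H_j$ has $m_i\le kNM(1-p_j)^{W-1}$, which is less than $1$ if $p_j\ge\sigma$. Thus $p_j\le\sigma$ at all times. On any time interval of length $d$, therefore,

$$\int Q_j\,dt\le c_j(d+\sigma).\tag{8}$$

*The rise of $Z$.* Let $T^*\le\infty$ be the first time at which $a=\frac34$. All intervals below lie between $T_0$ and $T^*$.

Suppose that $j\ge1$ and $b\le j\eta$ on $[t,t+d]$. There $(1-b)^{K_j}\ge e^{-L}$, so whenever $p_j=0$ the vertices of $H_j$ have $m_i\ge kN/8\ge1$. Hence the last relation in (7) is an equality on the whole interval, and $\int Q_j\,dt\ge c_j(d/2-\sigma)$. Since $K_jc_j/N\to\infty$, the middle relation gives

$$\Psi(b(t+d))-\Psi(b(t))\ge\frac{K_jc_j}{4N}\,d-c_j\sigma.\tag{9}$$

Let $T_j$ be the first time at which $b=j\eta$, or $T^*$ if that comes earlier. By (9), $T_j$ is finite and $T_j-T_{j-1}=O(1/c_j)$. The middle relation in (7) yields

$$\int_{T_{j-1}}^{T_j}(Q_1+\cdots+Q_j)\,dt\le\frac N{K_j}(I_j+T_j-T_{j-1})=\frac NL\lambda_jI_j+o(1).$$

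By (8), each $Q_i$ with $i>j$ has integral $o(1)$ on this interval. Summing over $j$ and using (6), we get

$$\frac1k\int_{T_0}^{T_J}(Q-Q_0)\,dt\le\frac{15}{32}-\frac\varepsilon5+o(1).\tag{10}$$

After $T_J$, apply (9) to each excursion of $b$ below $J\eta=1-\eta$. It gives $(1-b)^2\le\eta^2+o(1)$, so $1-b\le2\eta$ from then until $T^*$. Since $N/K_J\le2k\lambda_J$, the middle relation in (7) shows that, on any interval of length $d$ after $T_J$,

$$\frac1k\int(Q-Q_0)\,dt\le2\lambda_J(2\eta^2+2\eta d)\le\frac\varepsilon{10}(1+d).\tag{11}$$

*The set $A$ stalls.* Combine (10), (11), and (8) for $j=0$. On every interval of length $d$ between $T_0$ and $T^*$,

$$\frac1k\int Q\,dt\le\frac{15}{32}-\frac\varepsilon{10}+o(1)+\frac d4.$$

Suppose that $T^*$ is finite, and let $T$ be the last time in $[T_0,T^*]$ with $a\le\sigma$. After $T$ the first relation in (7) is an equality, and $1-a\ge\frac14$ up to $T^*$. Thus

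$$\frac{15}{32}-o(1)=\Psi(\tfrac34)-\Psi(a(T))=\int_T^{T^*}\Big(\frac Qk-(1-a)\Big)dt\le\frac{15}{32}-\frac\varepsilon{10}+o(1),$$

a contradiction. Hence $a<\frac34$ and $b\ge1-2\eta$ for all $t\ge T_J$.

*The final value.* If $Wp_0\le(1-\varepsilon)L$, then

$$Q_0\ge\tfrac18M(1-p_0)^W\ge\tfrac18e^{\varepsilon L-o(1)}\ge c_0L.$$

So in every case $c_0Wp_0+Q_0\ge(1-\varepsilon)c_0L$. For $t\ge T_J$ it follows that

$$h\ge Nb+c_0Wp_0+Q_0\ge(1-2\varepsilon)N+(1-\varepsilon)c_0L\ge\big(\tfrac{17}8-8\varepsilon\big)kL.$$

As $\gamma\le(1+\varepsilon)k$, $\ln n=L+o(L)$, and $\varepsilon$ was arbitrary, the theorem follows. $\blacksquare$

**Proof of Theorem 4.** We use the following procedure.

**Algorithm**

INPUT: $G$, $x\in[0,\frac12]^n$, $\varepsilon\in(0,\frac12]$, and a choice of (M) or (E)

OUTPUT: a dominating set $D$

1. Set $\tau:=\varepsilon/(\Delta+1)^4$. Repeat $\lfloor\tau^{-1}\ln(2/\varepsilon)\rfloor$ times, for all $i$ simultaneously:
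   - for (M), $x_i:=\max\{0,\,1-(1-x_i)e^{\tau(1-m_i)}\}$;
   - for (E), $x_i:=\min\{1,\max\{0,\,x_i-\tau(1-m_i)\}\}$.
2. Among the points visited, including the input, keep one with the smallest value of $h$.
3. For $i=1,\ldots,n$ in turn, set $x_i:=1$ if currently $m_i>1$, and $x_i:=0$ otherwise.
4. Return $D:=\{i\mid x_i=1\text{ or }q_i=1\}$.

END

With prefix and suffix products, one repetition of step 1 costs $O(\Delta n)$. Step 3 costs $O(\Delta^2n)$ and does not increase the multilinear function $h$. The set $D$ is dominating, and its size is the final value of $h$. It remains to bound the value kept in step 2.

Continue the iteration indefinitely. Join consecutive points by running the flow for time $\tau$, with $m_i$ frozen at its value $\hat m_i$ at the beginning of the step. All speeds are at most $\Delta$, and $m_i$ is a sum of at most $\Delta+1$ products of at most $\Delta$ factors. Therefore

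$$|\hat m_i-m_i|\le\tau\Delta^2(\Delta+1)\le\frac\varepsilon{\Delta+1}.$$

Apply Lemma 7 with $\hat m_i$. We have $z_i\le1$ and $z_i\rho_i\le1$, and $\xi\le\frac12$ implies $\int_0^\infty\omega\,dt\le5$. So both inequalities in (3) hold for the true $s_i$ with an additive error of at most $5\varepsilon/(\Delta+1)$. Since $\ell\gamma^*\le n\le(\Delta+1)\gamma^*$, the derivation of (4) now gives

$$\int_{t_0}^\infty\omega h\,dt\le\beta+10\varepsilon\gamma^*.$$

The interval $[t_0,\ln(2/\varepsilon)]$ has weight at least $1-\varepsilon$, because $t_0\le\ln2$. It therefore contains a time with $h\le(\beta+10\varepsilon\gamma^*)/(1-\varepsilon)$. Within one step, $h$ changes by at most $n\tau\Delta^2\le\varepsilon\gamma^*$. As $\gamma^*\le\beta$, the preceding iterate has $h\le(1+23\varepsilon)\beta$. $\blacksquare$

**Proof of Theorem 5.** Let $p$ be the radius of the formulation. Then $K=\Delta^{p+1}$ bounds the number of vertices in a ball of radius $p$. By [9] there is a $\Delta$-regular graph $H$ of girth greater than $RK^2$. Orient it so that all indegrees and outdegrees are at least $2$, and let $E$ be its set of arcs.

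Form $G$ by replacing each arc $\epsilon=(v,w)$ by a path $v,b_\epsilon,c_\epsilon,w$. Then $G\in\Gamma$. Both $V(H)$ and $D=\{b_\epsilon\mid\epsilon\in E\}$ dominate $G$, so

$$|D|=\frac\Delta2|V(H)|\ge\frac\Delta2\gamma.$$

For $E'\subseteq E$, obtain $G(E')$ from $G$ by deleting the edge $c_\epsilon w$ for every arc $\epsilon=(v,w)\notin E'$. The set $D$ still dominates $G(E')$.

Suppose that $E'$ is a forest, and let $X$ dominate $G(E')$. If $X$ contains neither $b_\epsilon$ nor $c_\epsilon$, then $\epsilon\in E'$ and both ends of $\epsilon$ lie in $X$. These arcs form a forest on $X\cap V(H)$, so there are at most $|X\cap V(H)|$ of them. Hence $|X|\ge|E|=|D|$, and $D$ is a minimum dominating set of $G(E')$. Every component contains at least two vertices of $D$, so $G(E')\in\Gamma$. By exactness,

$$F_{G(E')}(x)\ge F_{G(E')}(1_D)=|D|\qquad\text{for all }x,\text{ whenever }|E'|\le RK^2.\tag{12}$$

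Let $E_i$ be the set of arcs $\epsilon$ for which $c_\epsilon$ has distance at most $p$ from $i$ in $G$. Then $|E_i|\le K$, and the $i$-th term of $F_{G(E')}$ depends on $E'$ only through $E'\cap E_i$. Thus $F_{G(E')}(1_D)$ is a multilinear polynomial of degree at most $K$ in the indicator variables of $E'$. By (12) it equals $|D|$ on all sets of size at most $K$, so it is constant. Taking $E'=E$ gives $F_G(1_D)=|D|$.

Now let $x$ differ from $1_D$ in at most $R$ coordinates. Let $E'$ be the union of the $E_i$ over the at most $RK$ vertices $i$ within distance $p$ of these coordinates. Only the terms of these vertices can change, and they are the same in $G$ and $G(E')$. By (12),

$$F_G(x)-F_G(1_D)=F_{G(E')}(x)-F_{G(E')}(1_D)\ge0.$$

Finally, at $1_D$ we have $\partial h/\partial x_i=1$ for $i\notin D$. For $i=b_\epsilon$ we have $\partial h/\partial x_i=-1$, because exactly $b_\epsilon$ and $c_\epsilon$ are dominated by $i$ alone. So $1_D$ is a strict local minimizer of $h$.

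Each correction term of [11] contains either the product of the $x_j$ over a closed neighbourhood, or the product of the $1-x_j$ over a ball of radius two. In $G$, every closed neighbourhood has at least two vertices outside $D$, and every ball of radius two has at least two vertices in $D$. Hence $f_G$ and $g_G$ have the same gradient as $h$ at $1_D$. $\blacksquare$

**Proof of Theorem 6.** Put $y_i=-\ln z_i$ and $p(y)=(1-e^{-y})(1+y)^a$, so that $F=\sum_ip(y_i)+Q$. Note that $a\le\frac13$.

Clearly $F\ge h\ge\gamma$. Choose $y_i=\ln\frac{\Delta+1}\varepsilon$ on a minimum dominating set and $y_i=0$ elsewhere. Then

$$F\le e^\varepsilon\gamma+\frac{\varepsilon n}{\Delta+1}\le(1+3\varepsilon)\gamma.$$

From $(1+y)^a\le1+ay$ and $ye^{-y}\le1-e^{-y}$ we obtain

$$p'(y)\le e^{-y}+2a(1-e^{-y})\le1.$$

For $y>0$, moreover,

$$\frac{yp'(y)}{p(y)}=\frac y{e^y-1}+\frac{ay}{1+y}\ge\frac a2,$$

where the first summand suffices for $y\le1$ and the second for $y\ge1$.

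Since $\partial F/\partial y_i=p'(y_i)-s_i$, a stationary point has $s_i\le1$ and $y_ip'(y_i)=y_is_i$ for all $i$. By (1), $Q\le\gamma^*$. The second inequality of Lemma 8 was proved pointwise for $\varphi=1$, where $\rho_i=y_i$. It gives

$$F\le\frac2a\Big(Q+\sum_is_iy_i\Big)\le\frac2a(\ell Q+\gamma^*)\le\frac2a(\ell+1)\gamma^*.\qquad\blacksquare$$

## References

[1] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures* (Birkhäuser, Basel, 2005).

[2] S. Artmann, F. Göring, J. Harant, D. Rautenbach and I. Schiermeyer, *Random procedures for dominating sets in graphs*, Electron. J. Combin. **17** (2010) #R102.

[3] B. Awerbuch and R. Khandekar, *Stateless distributed gradient descent for positive linear programs*, SIAM J. Comput. **38** (2009) 2468–2486.

[4] N. Bansal and S.W. Umboh, *Tight approximation bounds for dominating set on graphs of bounded arboricity*, Inform. Process. Lett. **122** (2017) 21–24.

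[5] C. Chekuri, J. Vondrák and R. Zenklusen, *Submodular function maximization via the multilinear relaxation and contention resolution schemes*, SIAM J. Comput. **43** (2014) 1831–1879.

[6] M. Chlebík and J. Chlebíková, *Approximation hardness of dominating set problems in bounded degree graphs*, Inform. and Comput. **206** (2008) 1264–1275.

[7] S. Dughmi, T. Roughgarden and Q. Yan, *From convex optimization to randomized mechanisms: toward optimal combinatorial auctions*, in: Proc. STOC 2011.

[8] P. Dupuis and A. Nagurney, *Dynamical systems and variational inequalities*, Ann. Oper. Res. **44** (1993).

[9] P. Erdős and H. Sachs, *Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl*, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe **12** (1963) 251–257.

[10] M. Feldman, J. Naor and R. Schwartz, *A unified continuous greedy algorithm for submodular maximization*, in: Proc. FOCS 2011.

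[11] F. Göring and J. Harant, *On domination in graphs*, Discuss. Math. Graph Theory **25** (2005) 7–12.

[12] A. Gupta, E. Lee and J. Li, *A local search-based approach for set covering*, arXiv:2211.04444.

[13] J. Harant, A. Pruchnewski and M. Voigt, *On dominating sets and independent sets of graphs*, Combin. Probab. Comput. **8** (1999) 547–553.

[14] C.A.J. Hurkens and A. Schrijver, *On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems*, SIAM J. Discrete Math. **2** (1989) 68–72.

[15] N. Karalias and A. Loukas, *Erdős goes neural: an unsupervised learning framework for combinatorial optimization on graphs*, in: Proc. NeurIPS 2020.

[16] J. Kivinen and M.K. Warmuth, *Exponentiated gradient versus gradient descent for linear predictors*, Inform. and Comput. **132** (1997) 1–63.

[17] L. Lovász, *On the ratio of optimal integral and fractional covers*, Discrete Math. **13** (1975) 383–390.

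[18] H. Sun, *An improved approximation bound for minimum weight dominating set on graphs of bounded arboricity*, in: Proc. WAOA 2021.

[19] N.E. Young, *Randomized rounding without solving the linear program*, in: Proc. SODA 1995.
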